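# AN EXACT FORMULA FOR THE DISTANCE TO SOLVABILITY IN LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, López, Parra, and Toledo gave a formula for the distance from a linear optimization problem in $\mathbb R^n$, with arbitrarily many constraints, to the boundary of the set of solvable problems. For one class of unsolvable problems their formula can fail, and they obtained only bounds. Working in their setting, we determine the distance for every problem. In the missing case it is the smaller of two finite-dimensional min-max expressions in the nominal data. One does not involve the right-hand side, and the other does not involve the objective. For bounded coefficients we deduce an estimate, in terms of convex hulls of the data, that is accurate to within the sharp factor $2$ ($\sqrt2$ for the Euclidean norm). For finitely many constraints and any $p$-norm, we show that it is NP-hard to decide whether the earlier formula is valid, and NP-hard to approximate the distance to within any polynomial factor. For $p\in\{1,2,\infty\}$ and fixed $n$, the distance to solvability can be compared with a given number in polynomial time.

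**Key words.** distance to ill-posedness, solvability, linear semi-infinite programming, stability, computational complexity

**AMS subject classifications.** 90C34, 90C31, 90C05, 52A40, 68Q17

**1. Introduction.** The size of the smallest perturbation that changes the status of an optimization problem is a basic measure of its conditioning. For the property of having feasible points this quantity is well understood, both for conic systems [9], [15] and for semi-infinite systems [2]. Here we study the property of having optimal solutions, for problems

$$\pi:\qquad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T, \tag{1}$$

where $c,x,a_t\in\mathbb R^n$, $b_t\in\mathbb R$, and $T$ is any nonempty set. We write $z_t:=(a_t,b_t)\in\mathbb R^{n+1}$. The space $\Pi$ of all problems (1) with index set $T$ carries the extended distance

$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|z_t^1-z_t\|\Big\}. \tag{2}$$

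Objects attached to $\pi_1$ carry the index $1$, and similarly for other problems. As in [3], the norm on $\mathbb R^{n+1}$ is any norm with $\|(a,b)\|=\|(a,-b)\|$, and $\|a\|:=\|(a,0)\|$. In particular, $\|a\|\le\|(a,b)\|$.

Let $\Pi_c$ be the set of consistent problems, $\Pi_s$ the set of problems with an optimal solution, and $\Pi_c^d$ the set of dual consistent problems, that is, those with $c\in cone\{a_t,\ t\in T\}$. Problems at infinite distance from $\Pi_c$ form the set $\Pi_\infty$. They are also at infinite distance from $\Pi_s$ and need no further discussion.

The main theorem of Cánovas, López, Parra, and Toledo [3] states that $\delta(\pi,bd(\Pi_s))$ is the smaller of the distances from $\pi$ to $bd(\Pi_c)$ and to $bd(\Pi_c^d)$, with one exception. The exception occurs when $\pi$ lies outside the closure of $\Pi_s$ and these two distances are equal and less than $\|c\|$. For such problems [3] gives bounds, and shows by examples that the distance is not determined by the convex hulls that serve in the other cases. Our aim is to settle this case.

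Related work addresses other aspects of the question. The set $bd(\Pi_s)$ is described in [4], and its intersection with $bd(\Pi_c)$ is studied further in [10]. These results concern problems at distance zero. For finite $T$, the primal and dual distances are compared in [6], and corrections of a primal-dual pair that are minimal in the Euclidean matrix norm are studied in [7], [16]. For interval data and inequality constraints, [13] tests by linear programming whether a *given* point is optimal for some realization of the data. We know of no exact expression for the distance (2) in the case left open in [3].

Section 2 collects known facts and introduces the function on which our formula is built. Section 3 contains the main result, Theorem 1, which gives $\delta(\pi,bd(\Pi_s))$ for every $\pi\in\Pi\setminus\Pi_\infty$, with no assumption on $T$ or on the coefficients. The key step is a connectedness argument in $\Pi_c^d$. In section 4 we assume bounded coefficients and estimate the distance in the new case, to within a factor $2$, by distances from the origin to convex hulls of the data and to their complements. The examples of section 5 show that this factor is sharp and that boundedness is needed for the estimate. Section 6 treats finite $T$ and $p$-norms. There we prove that the missing case is NP-hard even to approximate, which explains why its formula cannot be as simple as that of [3].

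**2. Preliminaries.** We write $conv$, $cone$, $int$, $cl$, $bd$, and $ext$ for the convex hull, convex conical hull, interior, closure, boundary, and exterior. The dual norm is $\|\cdot\|_*$, the distance from a point to a set is $d(\cdot,\cdot)$, and $e:=(0_n,1)$. Given $\pi$, let

$$\mathcal A:=\{a_t,\ t\in T\},\qquad \mathcal C:=\{z_t,\ t\in T\},\qquad A:=conv(\mathcal A),\qquad C:=conv(\mathcal C),$$

$$Z^{\pm}:=conv(\mathcal A\cup\{\pm c\}),\qquad H:=C-\mathbb R_+e,$$

and

$$\alpha(\pi):=\min\{d(0_{n+1},bd(H)),\ d(0_n,bd(Z^-))\}. \tag{3}$$

For $\pi\notin\Pi_\infty$, the two terms in (3) are $\delta(\pi,bd(\Pi_c))$ and $\delta(\pi,bd(\Pi_c^d))$ [3, Prop. 2 and Thm. 6]. We shall use the following results.

PROPOSITION 1 (see [3, Props. 2, 3, and 11]).

(i) *If $\pi\notin\Pi_\infty$, then $\pi\in int(\Pi_c)$ if and only if $0_{n+1}\in ext(H)$.*

(ii) *A problem $\pi\in int(\Pi_c)$ lies in the interior, boundary, or exterior of $\Pi_s$ according as $0_n$ lies in the interior, boundary, or exterior of $Z^-$.*

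(iii) $cl(\Pi_s)=cl(\Pi_c\cap\Pi_c^d)$.

PROPOSITION 2 (see [3, Thm. 1]). *Let $\pi\in\Pi\setminus\Pi_\infty$. Then $\delta(\pi,bd(\Pi_s))=\alpha(\pi)$ in each of these cases:*

(i) *$\pi\in cl(\Pi_s)$;*

(ii) *$\pi\in ext(\Pi_s)$ and the two terms in (3) differ;*

(iii) *the two terms in (3) are equal and at least $\|c\|$.*

We now introduce the new ingredient. For $u,v\in\mathbb R^k$ with $u\ne0_k$, consider the wedge

$$K(u,v):=\{z\in\mathbb R^k\mid z'u\ge0\ge z'v\}.$$

The usual duality formula for the distance to a cone gives

$$d(x,K(u,v))=\max\{x'w\mid w\in cone\{-u,v\},\ \|w\|_*\le1\}.$$

For a nonempty set $X\subset\mathbb R^k$ define

$$h_X(u):=\sup_{x\in X}\frac{\max\{0,-x'u\}}{\|u\|_*},\qquad r_X(u):=\sup_{v\in\mathbb R^k}\ \inf_{x\in X}d(x,K(u,v)), \tag{4}$$

and $\varphi_X(u):=\max\{h_X(u),r_X(u)\}$. The next lemma shows that $\varphi_X(u)$ measures how far the points of $X$ must move for $u^\perp$ to support their closed convex hull at the origin, up to an arbitrarily small error.

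LEMMA 1. *Let $X=\{x_t,\ t\in T\}\subset\mathbb R^k$, $u\ne0_k$, and $\varepsilon>0$. Call a family $\{x_t^1,\ t\in T\}$ admissible if $\|x_t^1-x_t\|\le\varepsilon$ and $(x_t^1)'u\ge0$ for all $t$. Consider the property*

$(\ast)$ *for every $\eta>0$, some admissible family has a convex combination of norm less than $\eta$.*

*Then $\varphi_X(u)<\varepsilon$ implies $(\ast)$, and $(\ast)$ implies $\varphi_X(u)\le\varepsilon$.*

*Proof.* Put $N_t:=\{z\mid\|z-x_t\|\le\varepsilon,\ z'u\ge0\}$ and $N:=\bigcup_tN_t$. All the sets $N_t$ are nonempty if and only if $h_X(u)\le\varepsilon$. Each $N_t$ is convex, so every point of $conv(N)$ is a convex combination that uses at most one point from each $N_t$. Thus $(\ast)$ holds if and only if $h_X(u)\le\varepsilon$ and $0_k\in cl(conv(N))$.

If $r_X(u)<\varepsilon$, then for every $v$ the set $N$ contains a point with $z'v\le0$. Hence $N$ cannot be strongly separated from the origin, and $0_k\in cl(conv(N))$.

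Conversely, let $0_k\in cl(conv(N))$ and fix $v$. There are points $z^j\in N$ with $\max\{0,(z^j)'v\}\to0$. They satisfy $(z^j)'u\ge0$. By Hoffman's error bound [11], the distance to the polyhedron $K(u,v)$ is at most a constant times the violation of its two inequalities, so $d(z^j,K(u,v))\to0$. Therefore $\inf_{x\in X}d(x,K(u,v))\le\varepsilon$. $\square$

Lemma 1 and the inclusion $0_k\in K(u,v)$ give, respectively,

$$d(0_k,conv(X))\le\varphi_X(u)\qquad\text{and}\qquad r_X(u)\le d(0_k,X). \tag{5}$$

**3. The distance in all cases.** Define

$$\rho_1:=\inf_{\|y\|_*=1}\max\{-c'y,\ \varphi_{\mathcal A}(y)\},\qquad \rho_2:=\inf_{x\in\mathbb R^n}\varphi_{\mathcal C}\big((x,-1)\big). \tag{6}$$

Observe that $\rho_1$ does not depend on the $b_t$, and $\rho_2$ does not depend on $c$. The following theorem is our main result. Its proof draws on Theorems 2 and 3 below.

THEOREM 1. *Let $\pi\in\Pi\setminus\Pi_\infty$. Then $d(0_n,Z^-)\le d(0_{n+1},H)$, and the following statements hold.*

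(i) *If $d(0_n,Z^-)<d(0_{n+1},H)$, then $\delta(\pi,bd(\Pi_s))=\alpha(\pi)$.*

(ii) *If $d(0_n,Z^-)=d(0_{n+1},H)$, then*

$$\delta(\pi,bd(\Pi_s))=\delta(\pi,\Pi_s)=\min\{\rho_1,\rho_2\}. \tag{7}$$

*Proof.* The set $A$ is contained in $Z^-$ and is the projection of $H$ onto $\mathbb R^n$. Hence $d(0_n,Z^-)\le d(0_n,A)\le d(0_{n+1},H)$.

(i) Here $0_{n+1}\in ext(H)$, so $\pi\in int(\Pi_c)$. If $\pi\in cl(\Pi_s)$, Proposition 2(i) applies. Otherwise $0_n\in ext(Z^-)$ by Proposition 1(ii). The terms in (3) are then $d(0_{n+1},H)$ and $d(0_n,Z^-)$, and Proposition 2(ii) applies.

(ii) If $\pi$ were in $int(\Pi_s)$, Proposition 1 would give $d(0_n,Z^-)=0<d(0_{n+1},H)$. So $\pi\notin int(\Pi_s)$. Every segment from $\pi$ to a solvable problem at finite distance therefore meets $bd(\Pi_s)$, and the first equality follows.

Each $\pi_1\in\Pi_c^d$ satisfies $0_n\in Z_1^-$, whence $d(0_n,Z^-)\le\delta(\pi,\pi_1)$. By Proposition 1(iii),

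$$d(0_{n+1},H)=d(0_n,Z^-)\le\delta(\pi,\Pi_s). \tag{8}$$

Theorems 2 and 3 now give the second equality. $\square$

*Remark* 1. Statement (i) is due to [3], and the new statement is (ii). The proof of (i) shows that every problem not covered by Proposition 2 falls under (ii). So does every inconsistent problem outside $\Pi_\infty$. The two terms of (7) correspond to the two ways, identified in [4], in which a problem of $bd(\Pi_c)$ can belong to $bd(\Pi_s)$; see [3, Prop. 4].

We begin with the upper bound.

THEOREM 2. *If $\pi\in\Pi\setminus\Pi_\infty$, then $\delta(\pi,\Pi_s)\le\min\{\rho_1,\rho_2\}$.*

*Proof.* By Proposition 1(iii), it suffices to construct problems in $\Pi_c\cap\Pi_c^d$. Since $\pi$ is at finite distance from a consistent problem, there is $x^0$ with $\sup_t(b_t-a_t'x^0)<\infty$. The same $x^0$ has this property for every problem at finite distance from $\pi$.

Let $\varepsilon>\rho_1$. Choose $y$ with $\|y\|_*=1$, $-c'y<\varepsilon$, and $\varphi_{\mathcal A}(y)<\varepsilon$. Take $w$ with $\|w\|=w'y=1$ and put $c^1:=c+\varepsilon w$, so that $(c^1)'y>0$. Given $\eta>0$, Lemma 1 provides vectors $a_t^1$ and a convex combination $g$ of them such that

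$$\|a_t^1-a_t\|\le\varepsilon,\qquad (a_t^1)'y\ge0,\qquad \|g\|<\eta\min\{1,(c^1)'y\}.$$

Let $\pi_2$ have objective $c^1$, right-hand sides $b_t$, and $a_t^2:=a_t^1-g+\eta c^1$. Then $\eta c^1\in A_2$, so $\pi_2\in\Pi_c^d$. Moreover,

$$\inf_t\,(a_t^2)'y\ge\eta(c^1)'y-\|g\|>0,$$

so $x^0+sy$ is feasible for $\pi_2$ when $s$ is large. Finally, $\delta(\pi,\pi_2)\le\varepsilon+\eta(1+\|c^1\|)$. Letting $\eta\downarrow0$ gives $\delta(\pi,\Pi_s)\le\varepsilon$.

Now let $\varepsilon>\rho_2$, and choose $x$ with $\varphi_{\mathcal C}((x,-1))<\varepsilon$. Given $\eta>0$, Lemma 1 provides vectors $z_t^1=(a_t^1,b_t^1)$ with $\|z_t^1-z_t\|\le\varepsilon$ and $(a_t^1)'x\ge b_t^1$, and a convex combination $g$ of the $a_t^1$ with $\|g\|<\eta$. Put $q:=\eta c-g$, and let $\pi_2$ have objective $c$ and $z_t^2:=z_t^1+(q,q'x)$. Then $x$ is feasible for $\pi_2$ and $\eta c\in A_2$. Since $\delta(\pi,\pi_2)\le\varepsilon+\|(q,q'x)\|$, and $q\to0_n$ as $\eta\downarrow0$, we again obtain $\delta(\pi,\Pi_s)\le\varepsilon$. $\square$

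The lower bound rests on the next lemma. Its proof interpolates the products of multipliers and coefficients, a substitution familiar from disjunctive programming [1] and also used in [13].

LEMMA 2. *For $\pi\in\Pi$ and $0<\varepsilon<\infty$, any two problems of*

$$E:=\{\pi_1\in\Pi_c^d\mid\delta(\pi_1,\pi)<\varepsilon\}$$

*are joined by a path in $E$.*

*Proof.* Let $\pi_0,\pi_1\in E$. For $i=0,1$ write $c^i=\sum_t\lambda_t^ia_t^i$, where $\lambda^i\ge0$ has finite support $S_i$.

First move the vectors $z_t^0$, $t\notin S_0$, linearly to $z_t^1$. Then move the vectors $z_t^1$, $t\notin S_1$, linearly to the current $z_t^0$. Neither motion affects the corresponding multiplier identity. Keeping the same notation, we now have $z_t^0=z_t^1$ for all $t\notin S_0\cap S_1$, and we leave these vectors fixed.

For $0\le s\le1$, put $\lambda(s):=(1-s)\lambda^0+s\lambda^1$, $c(s):=(1-s)c^0+sc^1$, and

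$$z_t(s):=\frac{(1-s)\lambda_t^0z_t^0+s\lambda_t^1z_t^1}{\lambda_t(s)},\qquad t\in S_0\cap S_1.$$

This is a continuous path, and $\sum_t\lambda_t(s)a_t(s)=c(s)$. Throughout the three stages, each data vector stays on the segment between its values in the two original problems. The distance to $\pi$ therefore never exceeds the larger of their two distances to $\pi$. $\square$

THEOREM 3. *If $\pi\in\Pi\setminus\Pi_\infty$, then*

$$\min\{\rho_1,\rho_2\}\le\max\{\delta(\pi,\Pi_s),\ d(0_{n+1},H)\}.$$

*Proof.* Suppose that some $\varepsilon$ lies strictly between the right-hand side and a larger left-hand side. Let $U$ be the open ball of radius $\varepsilon$ about $\pi$, and let $E:=U\cap\Pi_c^d$. We record two facts.

(a) *If $\pi_1\in U$ and $0_n\in cl(A_1)$, then $0_n\in int(Z_1^+)$.* Otherwise there is $y$ with $\|y\|_*=1$, $(c^1)'y\ge0$, and $(a_t^1)'y\ge0$ for all $t$. Then $-c'y\le\varepsilon$, and $\varphi_{\mathcal A}(y)\le\varepsilon$ by Lemma 1. This contradicts $\rho_1>\varepsilon$.

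(b) *If $\pi_1\in U\cap\Pi_c$, then $0_{n+1}\notin cl(C_1)$.* Otherwise Lemma 1 gives $\varphi_{\mathcal C}((x,-1))\le\varepsilon$ for any feasible point $x$ of $\pi_1$. This contradicts $\rho_2>\varepsilon$.

*Step* 1. *The set $E$ contains an inconsistent problem $\pi_2$ with $0_n\in A_2$.* Choose $\bar z\in H$ with $\|\bar z\|<\varepsilon$. Add $-\bar z+\beta e$ to every $z_t$, with $\beta>0$ small, and keep $c$. We obtain $\pi_1\in U$ and convex weights $\lambda$ such that

$$\sum_t\lambda_ta_t^1=0_n,\qquad \sum_t\lambda_tb_t^1>0.$$

By (a), $Z_1^+$ contains $-sc$ for some $s>0$. It follows that $-c=\sum_t\mu_ta_t^1$ for some finitely supported $\mu\ge0$. Put $\bar\mu:=\sum_t\mu_t$.

Obtain $\pi_2$ from $\pi_1$ by setting $a_t^2:=a_t^1+\eta c$, with $\eta>0$ small. Then

$$\sum_t\lambda_ta_t^2=\eta c,\qquad \sum_t\mu_ta_t^2=-(1-\eta\bar\mu)c.$$

The first identity shows that $\pi_2\in E$. For small $\eta$, the convex weights $\nu:=(1-\eta\bar\mu)\lambda+\eta\mu$ satisfy $\sum_t\nu_ta_t^2=0_n$ and $\sum_t\nu_tb_t^2>0$. This proves the claim.

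*Step* 2. *Every $\pi_1\in E$ satisfies $0_n\in int(A_1)$.* If $0_n\in bd(A_1)$, there is $y\ne0_n$ with $(a_t^1)'y\ge0$ for all $t$. Dual consistency then gives $(c^1)'y\ge0$, contrary to (a). Hence $E$ is covered by the disjoint sets

$$\{\pi_1\mid0_n\in int(A_1)\}\qquad\text{and}\qquad\{\pi_1\mid0_n\in ext(A_1)\}.$$

Both are open, since a perturbation of size $\eta$ changes the support function of $A_1$ by at most $\eta$ on the dual unit sphere. The set $E$ is connected by Lemma 2, and $\pi_2$ is not in the second set. So $E$ lies in the first.

*Step* 3. *The set $E\cap\Pi_c$ is closed and open in $E$.* Suppose that consistent problems with feasible points $x^j$ converge to $\pi_1\in E$. If $\{x^j\}$ were unbounded, a subsequence of $x^j/\|x^j\|$ would converge to some $y\ne0_n$ with $(a_t^1)'y\ge0$ for all $t$. Step 2 excludes this. Thus $\{x^j\}$ has a cluster point, which is feasible for $\pi_1$. This proves closedness.

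Next let $\pi_1\in E\cap\Pi_c$ have the feasible point $x$. By (b), there is $u$ with $(z_t^1)'u\ge1$ for all $t$. Adding a large positive multiple of $(x,-1)$ to $u$ preserves these inequalities and makes the last coordinate negative. After rescaling we obtain $\bar x$ with $\inf_t((a_t^1)'\bar x-b_t^1)>0$. This point is feasible for all problems near $\pi_1$, which proves openness.

Finally, $E\cap\Pi_c\ne\emptyset$ by Proposition 1(iii), because $\varepsilon>\delta(\pi,\Pi_s)$. Since $\pi_2\in E\setminus\Pi_c$, Step 3 contradicts Lemma 2. $\square$

Formula (7) uses the sets $\mathcal A$ and $\mathcal C$ themselves. By [3, Exs. 5 and 6], their convex hulls do not suffice in general. They do suffice when nothing is lost by convexifying. For a nonempty convex set $Y\subset\mathbb R^k$, write

$$\iota(Y):=d(0_k,\mathbb R^k\setminus Y)=\inf_{\|u\|_*=1}h_Y(u).$$

COROLLARY 1. *In the situation of Theorem 1(ii), suppose that $\mathcal C$ is convex. Then*

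$$\delta(\pi,\Pi_s)=\min\Big\{\max\{d(0_n,A),\iota(Z^+)\},\ \max\{d(0_{n+1},C),\delta(\pi,\Pi_c)\}\Big\}.$$

*Proof.* Both $\mathcal C$ and $\mathcal A$ are convex. For convex $X$, (5) gives $\varphi_X(u)=\max\{h_X(u),d(0_k,X)\}$. Also, $h_{\mathcal C}((x,-1))$ is the size of the smallest perturbation that makes $x$ feasible, so its infimum over $x$ is $\delta(\pi,\Pi_c)$. Substitute these facts into (6). $\square$

**4. Sharp bounds for bounded coefficients.** When the data are bounded, the function $\varphi_X$ can be described by finitely many points of $u^\perp$.

LEMMA 3. *Let $\emptyset\ne X\subset\mathbb R^k$, $u\ne0_k$, and $\varepsilon>0$.*

(i) *If $X$ is bounded and $\varphi_X(u)<\varepsilon$, then $0_k$ is a convex combination of at most $k$ points of $u^\perp$, each at distance less than $\varepsilon$ from $X$.*

(ii) *If $0_k$ is a convex combination of points of $u^\perp$, each at distance at most $\varepsilon$ from $X$, then $r_X(u)\le\varepsilon$.*

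*Proof.* (i) Take $\varepsilon'$ with $\varphi_X(u)<\varepsilon'<\varepsilon$. The set $\{z\mid d(z,X)\le\varepsilon',\ z'u\ge0\}$ is compact, and so is its convex hull. By Lemma 1, this hull contains $0_k$. In a convex representation of $0_k$, all points with positive weight lie in $u^\perp$. Apply Carathéodory's theorem in that hyperplane.

(ii) For every $v$, one of the given points belongs to $K(u,v)$. $\square$

*Remark* 2. For bounded $X$, Lemma 3 shows that $\varphi_X(u)$ is unchanged if $K(u,v)$ is replaced in (4) by $K(u,v)\cap u^\perp$. For the Euclidean norm and $\|u\|=1$ this gives

$$\varphi_X(u)=\max\Big\{\sup_{x\in X}(-x'u),\ \sup_{v\perp u,\ \|v\|\le1}\ \inf_{x\in X}\sqrt{(x'u)^2+\max\{0,x'v\}^2}\Big\}.$$

For a nonempty finite set $S\subset T$, put $A_S:=conv\{a_t,\ t\in S\}$ and $C_S:=conv\{z_t,\ t\in S\}$. Define

$$\gamma_1:=\inf_{1\le|S|\le n}\max\big\{d(0_n,A_S),\ \iota\big(conv(Z^+\cup(-A_S))\big)\big\},$$

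$$\gamma_2:=\inf_{1\le|S|\le n+1}\max\big\{d(0_{n+1},C_S),\ \iota\big(conv(H\cup(-C_S))\big)\big\},$$

and $\gamma:=\min\{\gamma_1,\gamma_2\}$.

THEOREM 4. *Suppose that $\mathcal C$ is bounded. Then $\gamma_i\le\rho_i\le2\gamma_i$ for $i=1,2$. If, in addition, $d(0_n,Z^-)=d(0_{n+1},H)$, then*

$$\gamma\le\delta(\pi,bd(\Pi_s))\le2\gamma.$$

*For the Euclidean norm, $2$ can be replaced by $\sqrt2$ throughout.*

*Proof.* Let $\varepsilon>\rho_1$, and choose $y$ with $\|y\|_*=1$, $-c'y<\varepsilon$, and $\varphi_{\mathcal A}(y)<\varepsilon$. Lemma 3(i) provides at most $n$ points of $y^\perp$ whose convex hull contains $0_n$, each at distance less than $\varepsilon$ from some $a_t$. Let $S$ consist of one such index for each point. Then $d(0_n,A_S)<\varepsilon$, and $a_t'y<\varepsilon$ for $t\in S$. Hence $-z'y\le\varepsilon$ on $Z^+\cup(-A_S)$, and $\gamma_1\le\varepsilon$.

Conversely, let $\varepsilon>\gamma_1$. There are $S$, a convex combination $g=\sum_{t\in S}\lambda_ta_t$, and $y$ with $\|y\|_*=1$ such that

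$$\|g\|<\varepsilon,\qquad c'y>-\varepsilon,\qquad a_t'y>-\varepsilon\ \ (t\in T),\qquad a_t'y<\varepsilon\ \ (t\in S). \tag{9}$$

For $t\in S$ put $s_t:=a_t'y/\varepsilon$, and let $s:=\sum_t\lambda_ts_t=g'y/\varepsilon$. All these numbers lie in $[-1,1]$. Take $w$ with $\|w\|=w'y=1$, and set

$$\Delta_t:=\frac{(1+ss_t)\,g+\varepsilon(s_t-s)\,w}{1+s^2},\qquad t\in S.$$

Direct substitution gives $\Delta_t'y=a_t'y$ and $\sum_t\lambda_t\Delta_t=g$. Since

$$(1-ss_t)^2-(s_t-s)^2=(1-s^2)(1-s_t^2)\ge0,$$

we have $\|\Delta_t\|\le\varepsilon(1+ss_t+|s_t-s|)\le2\varepsilon$. The points $a_t-\Delta_t$ lie in $y^\perp$, and their convex hull contains $0_n$. Lemma 3(ii) and (9) give $\rho_1\le2\varepsilon$.

In the Euclidean case use $\Delta_t:=\varepsilon s_ty+(g-\varepsilon sy)$ instead. It satisfies the same two identities, and it is the sum of two orthogonal vectors of norm at most $\varepsilon$.

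The same arguments apply to $\rho_2$ and $\gamma_2$, with $z_t$ in place of $a_t$, a vector $u\in\mathbb R^{n+1}$ in place of $y$, and no objective. Only the sign of the last coordinate of $u$ needs attention. We have $h_H(u)=h_{\mathcal C}(u)$ if $u_{n+1}\le0$, and $h_H(u)=+\infty$ otherwise. As $\mathcal C$ is bounded, a vector with $u_{n+1}=0$ can be replaced by a nearby one with $u_{n+1}<0$, changing all products $z_t'u$ by an arbitrarily small uniform amount. Such a vector is a positive multiple of some $(x,-1)$.

Finally, boundedness of the $b_t$ implies $\pi\notin\Pi_\infty$, so the distance estimate follows from Theorem 1(ii). $\square$

**5. Examples and counterexamples.** All problems in this section fall under Theorem 1(ii). The norm is $\|\cdot\|_\infty$, except in Example 3. The first two examples show that neither term of (7) can be dropped.

*Example* 1. For $n=1$ we have $r_{\mathcal A}(\pm1)=\inf_t|a_t|$, and hence

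$$\rho_1=\max\Big\{\inf_t|a_t|,\ \min\{-\inf Z^+,\ \sup Z^+\}\Big\}.$$

In [3, Ex. 3], $\mathcal A=\{1,4\}$, $c=-10$, and $b_t\ge9$. Thus $\rho_1=4$, while $\rho_2\ge9$ by (5). In [3, Ex. 4], $\mathcal A=\{-1,2\}$, $c=-3$, and $b_t\ge4$, so $\rho_1=2$ and $\rho_2\ge4$. Formula (7) returns the distances $4$ and $2$, which were found there by separate arguments. In both problems $\alpha(\pi)=1$. In the first, $\gamma=4$, so the lower bound of Theorem 4 is attained.

*Example* 2. Consider

$$\operatorname{Inf}\ -x\quad\text{s.t.}\quad 0x\ge1,\quad x\ge0.$$

Here $\alpha(\pi)=0$, $\rho_1=1$, and $\rho_2\ge d(0_2,C)=1/2$. Subtracting $(1/2,1/2)$ from both coefficient vectors gives two opposite vectors orthogonal to $(-1,-1)$. By Lemma 1 with $x=-1$, we get $\rho_2=1/2$. The distance to solvability is therefore $1/2$.

*Example* 3. The upper constants in Theorem 4 are sharp. Use the $p$-norm and, for $R>3$, consider

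$$\operatorname{Inf}\ -Rx_1\quad\text{s.t.}\quad x_1+x_2\ge3,\quad x_1-x_2\ge3,\quad Rx_1\ge3.$$

We have $d(0_2,Z^-)=d(0_2,A)=d(0_3,H)=1$ and $\rho_2\ge\gamma_2\ge3$. Taking the first two constraints as $S$, with $y=(0,1)$, shows that $\gamma=1$. The same $y$ and (5) give $\rho_1\le2^{1/p}$.

Now let $\rho_1<\varepsilon\le3$. There is $y$ with $\|y\|_*=1$, $-c'y<\varepsilon$, and $\varphi_{\mathcal A}(y)<\varepsilon$. In particular $|y_1|<3/R$. By Lemma 3(i), some $z\in y^\perp$ has first coordinate at most $0$ and lies within $\varepsilon$ of $\mathcal A$. It must then lie within $\varepsilon$ of $(1,1)$ or $(1,-1)$. The equation $z'y=0$ makes its second coordinate $O(1/R)$, so $\varepsilon\ge2^{1/p}-O(1/R)$.

Consequently $\delta(\pi,\Pi_s)\to2^{1/p}$ as $R\to\infty$. The choices $p=1$ and $p=2$ give the constants $2$ and $\sqrt2$.

*Example* 4. Boundedness is needed in Theorem 4. Consider the inconsistent problem

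$$\operatorname{Inf}\ x_2\quad\text{s.t.}\quad x_1\ge1,\quad -jx_1+x_2\ge1\ \ (j=1,2,\dots).$$

Since $(0,1/(j+1))\in A$ for every $j$, Lemma 1 with $y=(0,1)$ gives $\rho_1=0$. Thus $\delta(\pi,\Pi_s)=0$.

On the other hand, $\gamma_2\ge1$. If $\gamma_1<1/2$, then (9) holds with $\varepsilon=1/2$, and $S$ must contain one of the constraints indexed by $j$. The inequalities in (9) yield $-1/2<y_1\le0$ and $-1/2<y_2\le-jy_1+y_2<1/2$. This is impossible when $\|y\|_1=1$. Hence $\gamma\ge1/2$.

**6. The finite case.** Let $|T|=m$, and let both norms be $p$-norms for a fixed $p\in[1,\infty]$. The data are rational, and $L$ denotes the total bit length of the input. For $p=1$, both terms of (3) can be computed by linear programming. By equivalence of norms, $\alpha(\pi)$ can thus be approximated in polynomial time to within a factor $n+1$ for every $p$. We show that (7) behaves quite differently.

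Hardness results are known for the feasibility of interval inequalities [8] and for inradii of polytopes [12]. These relate to the distance from an inconsistent system to consistency. The instances below are consistent, and both terms of (3) are known in advance.

THEOREM 5. *Statements* (i)–(iii) *hold even for strictly feasible, unbounded problems with all coefficients in $[-1,1]$, and with $\alpha(\pi)\in(0,1)$ supplied as part of the input.*

(i) *For each fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish between*

$$\delta(\pi,\Pi_s)=\alpha(\pi)\qquad\text{and}\qquad\delta(\pi,\Pi_s)\ge\alpha(\pi)^{1/2+\eta}.$$

*In particular, it is NP-hard to decide whether $\delta(\pi,bd(\Pi_s))=\alpha(\pi)$.*

(ii) *For each fixed positive integer $\ell$, it is NP-hard to approximate $\delta(\pi,\Pi_s)$ to within a factor $2^{m^\ell}$.*

(iii) *Under the Exponential Time Hypothesis, neither task can be performed in time $f(n)L^{o(n)}$, for any computable function $f$.*

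(iv) *If $p\in\{1,2,\infty\}$, then for any rational problem and rational $\varepsilon>0$ one can decide whether $\delta(\pi,\Pi_s)<\varepsilon$ in time $f(n)m^{O(n)}L^{O(1)}$, for some computable $f$.*

The hardness statements follow from a reduction from the clique problem. The use of one low-dimensional block per clique vertex, with one inequality per nonadjacent pair, follows Knauer, König, and Werner [12]. In our construction the choice of vertices is forced by the set $S$ in (9).

PROPOSITION 3. *Let $G$ be a graph on $\{1,\dots,N\}$, let $2\le k\le N$, and let $\theta\in(0,N^{-2}]$ be rational. One can construct in polynomial time a strictly feasible, unbounded problem $\pi$, with $n=4k+2$ and all coefficients in $[-1,1]$, such that $m$ does not depend on $\theta$, both terms of (3) equal $\theta^2$, and the following hold.*

(i) *If $G$ has a clique of size $k$, then $\delta(\pi,\Pi_s)=\theta^2$.*

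(ii) *Otherwise, $\delta(\pi,\Pi_s)\ge\theta/(40N^3)$.*

*Proof.* The variables are $x_0$, $\tau$, and $\zeta_i,\xi_{i0},\xi_{i1},\xi_{i2}$ for $i=1,\dots,k$. For a vertex $s$ put

$$P_i(s):=\xi_{i0}+\xi_{i1}\,s/N+\xi_{i2}\,s^2/N^2.$$

With $\kappa:=\theta/N^2$, the objective is $\tau-\kappa x_0$. The constraints require each of the following linear forms to be at least $1$:

$$\begin{array}{lll}
R_0: & x_0\pm\chi & \text{for each variable }\chi\text{ other than }x_0,\\
R_1(i,s): & \theta^2x_0+P_i(s) & \text{for all }i,s,\\
R_2(i,s): & \theta^2x_0+\zeta_i-\theta P_i(s) & \text{for all }i,s,\\
R_3: & \theta^2x_0-(\zeta_1+\dots+\zeta_k)/k, & \\
R_4(i,j,s,q): & \theta^2x_0+P_i(s)+P_j(q)-\tau & \text{for }i<j\text{ and nonadjacent }s,q.
\end{array}$$

Here a vertex counts as nonadjacent to itself. Letting $x_0\to\infty$, with the other variables zero, shows that $\pi$ is strictly feasible and unbounded.

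For any vertices $s_1,\dots,s_k$,

$$\sum_{i=1}^k\big(\theta R_1(i,s_i)+R_2(i,s_i)\big)+kR_3=k(\theta+2)\,\theta^2x_0. \tag{10}$$

The weights on the left sum to $k(\theta+2)$. So the form $\theta^2x_0$ belongs to $A$ and, since all $b_t=1$, we have $d(0_{n+1},H)\le\theta^2$. Every generator of $Z^-$ has $x_0$-coefficient at least $\theta^2$, because $\kappa\ge\theta^2$. Therefore

$$d(0_n,Z^-)=d(0_{n+1},H)=\theta^2>0.$$

Both terms of (3) equal $\theta^2$, and Theorem 1(ii) applies. Also $\rho_2\ge d(0_{n+1},C)\ge1$.

(i) Let $s_1,\dots,s_k$ form a clique. Define $y$ by $x_0=1$, $\tau=\kappa$, $\zeta_i=0$, and

$$P_i(s)=\theta(s-s_i)^2/N^2\quad\text{for all }s.$$

The objective vanishes at $y$. All coordinates of $y$ lie in $[-1,1]$, so the forms $R_0$ are nonnegative at $y$. Since $0\le P_i(s)\le\theta$, so are $R_1$, $R_2$, and $R_3$. If $s,q$ are nonadjacent, then $(s,q)\ne(s_i,s_j)$, so $P_i(s)+P_j(q)\ge\kappa$. Hence the forms $R_4$ are nonnegative at $y$ as well.

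Subtract $\theta^2x_0$ from each of the $2k+1$ forms occurring in (10). The modified forms vanish at $y$, and their convex hull contains $0_n$. Lemma 1 gives $\rho_1\le\theta^2$. Together with (7) and (8), this proves (i).

(ii) Put $\varepsilon:=\theta/(40N^3)$ and suppose that $\delta(\pi,\Pi_s)<\varepsilon$. We shall find a clique. By (7) and Theorem 4, $\gamma_1\le\rho_1<\varepsilon$, so there are $S$, $\lambda$, $g$, and $y$ satisfying (9). Denote the coordinates of $y$ by the names of the variables.

The forms $R_0$ give $|\chi|<x_0+\varepsilon$ for every other coordinate $\chi$, and in particular $x_0>-\varepsilon$. Thus $1\le\|y\|_1\le n(x_0+2\varepsilon)$. As $n\le5N$, we obtain

$$x_0>\frac1{10N}. \tag{11}$$

Next we examine the weights $\lambda$, using $\|g\|_\infty<\varepsilon$. The $x_0$-coefficient of $g$ shows that the forms $R_0$ have total weight at most $\varepsilon$. The $\tau$-coefficient then shows that the forms $R_4$ have total weight at most $2\varepsilon$. Let $\mu_i$, $\nu_i$, and $\nu_0$ be the total weights of $R_1(i,\cdot)$, $R_2(i,\cdot)$, and $R_3$, respectively. The coefficients of $\zeta_i$ and $\xi_{i0}$ give

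$$|\nu_i-\nu_0/k|\le2\varepsilon,\qquad |\mu_i-\theta\nu_i|\le4\varepsilon\qquad(i=1,\dots,k).$$

If some $\mu_j$ were zero, we would successively obtain $\nu_j\le4\varepsilon/\theta$, $\nu_0\le6k\varepsilon/\theta$, $\nu_i\le8\varepsilon/\theta$, and $\mu_i\le12\varepsilon$ for all $i$. The total weight would then be at most $29k\varepsilon/\theta<1$, which is impossible.

So for each $i$ there is a vertex $s_i$ such that $R_1(i,s_i)$ is indexed by $S$. By (9),

$$\theta^2x_0+P_i(s_i)<\varepsilon.$$

Suppose that $s_i$ and $s_j$ are nonadjacent for some $i<j$. Then (9), applied to $R_4(i,j,s_i,s_j)$ and to the objective, gives

$$-\varepsilon<\theta^2x_0+P_i(s_i)+P_j(s_j)-\tau<2\varepsilon-\tau<3\varepsilon-\kappa x_0.$$

Hence $x_0<4\varepsilon/\kappa=1/(10N)$, contrary to (11). The vertices $s_1,\dots,s_k$ therefore form a clique. $\square$

*Proof of Theorem* 5. The clique problem is NP-hard, and under the Exponential Time Hypothesis it has no algorithm with running time $f(k)N^{o(k)}$ [5].

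For (i), apply Proposition 3 with $\theta:=(40N^3)^{-\lceil1/(2\eta)\rceil}$. Then $\theta/(40N^3)\ge\theta^{1+2\eta}=\alpha(\pi)^{1/2+\eta}$.

For (ii), take $\theta:=2^{-2m^\ell}/(41N^3)$. The ratio between the two bounds in Proposition 3 then exceeds $2^{2m^\ell}$.

In both cases $L=N^{O(1)}$ and $n=4k+2$, which also proves (iii).

Statement (iv) is a standard use of real quantifier elimination. We first compare $d(0_n,Z^-)$ with $d(0_{n+1},H)$ exactly, in polynomial time, by linear or convex quadratic programming. In case (i) of Theorem 1, its proof and Proposition 1(ii) give $\delta(\pi,\Pi_s)=d(0_n,Z^-)$.

In case (ii), Lemma 3 shows that $\rho_1<\varepsilon$ if and only if there are $S\subset T$, with $1\le|S|\le n$, and $y\in\mathbb R^n$ such that:

(a) $c'y>-\varepsilon$ and $a_t'y>-\varepsilon$ for all $t\in T$;

(b) $\|y\|_*=1$, and there are points $w_t\in y^\perp$, $t\in S$, with $\|w_t-a_t\|<\varepsilon$ and $0_n\in conv\{w_t,\ t\in S\}$.

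The size of condition (b) depends only on $n$. Eliminating its quantifiers, with the data treated as free variables, produces polynomials whose number and degrees are bounded in terms of $n$. The existence of $k'$ real numbers satisfying a Boolean combination of sign conditions on $m'$ polynomials of degree at most $d'$ can be decided in time $(m'd')^{O(k')}$ times a polynomial in the input length [14]. For each $S$, the existence of $y$ can therefore be decided in time $f(n)m^{O(n)}L^{O(1)}$.

The inequality $\rho_2<\varepsilon$ is treated in the same way, with $|S|\le n+1$ and a vector $u\in\mathbb R^{n+1}$ satisfying $u_{n+1}<0$. There are at most $(m+1)^{n+1}$ sets $S$ to examine in each case. $\square$
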